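# A Single Short Reduction for the NP-hardness of Fair and Risk-averse Urban Air Mobility Resource Allocation

Claude

*Autonomous unpublished manuscript*

The FairUAM model of Sun, Deng, Wei, and Xie allocates aircraft to routes and then assigns delays so that time-dependent airspace capacities are respected. Their main complexity result states that the model is NP-hard, and that its delay assignment stage is NP-hard even for a given allocation. They argue the two claims separately, from partition and from job-shop scheduling. We prove both at once by an elementary reduction from vertex cover, in which the aircraft that are canceled or delayed form the cover. The reduction uses one service provider, one scenario, one route per origin-destination pair, and any fixed number of such pairs. It works for all delay limits, provided that the delay assignment stage is allowed one unit of ground delay. It gives strong NP-hardness in both cases.

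*Key words*: Urban Air Mobility, Resource Allocation, Delay Assignment, Computational Complexity, Vertex Cover

## 1 Introduction

In Urban Air Mobility (UAM), short flights share a few congested points whose capacities change with the weather. A traffic manager must decide which aircraft fly and how long each one waits. Sun et al. (2023) model these decisions by a two-stage program called FairUAM. Their Propositions 1 and 2 together form their main complexity result:

- FairUAM is NP-hard with one provider, two origin-destination (OD) pairs, one route per pair, one scenario, and efficiency weight $\lambda=1$.
- Its second stage is NP-hard for a given first-stage decision, with one provider, one route per pair, one scenario, and $\lambda=1$.

This paper derives both statements from one observation. Suppose that a bottleneck point is congested only at the earliest time at which any aircraft can reach it. Then delaying an aircraft removes it from the congestion just as canceling it does, and creates no new conflict. Either way, the manager is choosing a set of aircraft that meets every conflict, which is the vertex cover problem.

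### 1.1 Literature Review

Bertsimas and Stock Patterson (1998) proved that air traffic flow management is NP-hard by a reduction from job-shop scheduling. Sun et al. (2023) take the same approach to the second stage of FairUAM, starting from the unit-time job shop. However, the special case that they write down has a closed-form solution, so their argument is incomplete as written (see Section 3.2). Their reduction from partition for the first statement is short and correct, and gives weak NP-hardness. We know of no other proof of either statement.

Representing vertices by vehicles and edges by conflicts is an established idea, and we borrow it. Caprara et al. (2002) reduce independent set to train timetabling, which is close in spirit to our treatment of cancellations. For delays, Bayen et al. (2018) reduce minimum sum coloring of interval graphs to a routing problem in which vehicles wait only before departure. Fluschnik et al. (2026) use vertex cover for a routing problem on stars with deadlines.

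The closest work is Kottinger et al. (2023), who allow waiting en route. They reduce from minimum sum coloring, with one agent per vertex and a shared location for each edge. Two equally delayed agents still collide in their setting, so the size and position of each delay matter. Their proof therefore repeats the construction in many blocks, finds a block without delays, and moves all delays to the start. Our construction needs none of these steps, because it matters only whether an aircraft is on time. This saving comes from the time-dependent capacities of FairUAM, and we make no claim about models with constant capacities.

### 1.2 Summary of Main Contributions

Our results concern one provider, one scenario, and one route per OD pair.

i. One construction and two short bounds prove both hardness statements of Sun et al. (2023). The only outside fact used is the NP-completeness of vertex cover.

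ii. The same proof gives strong NP-hardness for any fixed number of OD pairs. It allows any delay limits for the full model, and any limits permitting one unit of ground delay for the second stage.

iii. Under the same conditions, the reduction preserves the optimal value up to scaling, so hardness of approximation carries over from vertex cover.

**Notation** We let $[n]=\{1,\dots,n\}$. A vertex cover of a graph $G$ is a set of vertices meeting every edge, and $\mathrm{vc}(G)$ is its minimum size. A minimization problem is NP-hard if comparing its optimal value with a given threshold is NP-hard. It is strongly NP-hard if this remains true when all numbers are written in unary.

**Organization** Section 2 states the model. Section 3 proves the results, and Section 4 concludes.

## 2 Model Formulation

### 2.1 Overview

In general, FairUAM has a set $\mathcal L$ of providers, a set $\mathcal R$ of OD pairs, and a set $\mathcal J_r$ of routes for each pair $r$. Provider $\ell$ owns a fleet $\mathcal I_\ell$ and incurs a cost $\phi_\ell$. The objective is the conditional value-at-risk, with risk parameter $\varepsilon\in(0,1]$, of the optimal second-stage value of

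$$\lambda\sum_{\ell\in\mathcal L}\frac{\phi_\ell}{|\mathcal I_\ell|}+(1-\lambda)\max_{\ell\in\mathcal L}\frac{\phi_\ell}{|\mathcal I_\ell|},\qquad \lambda\in[0,1].$$

Both hardness statements concern the case of one scenario, $|\mathcal L|=1$, and $|\mathcal J_r|=1$ for all $r$. We assume this from now on and let the fleet be $[n]$. The expression above then equals $\phi/n$ for every $\lambda$, and the conditional value-at-risk of a constant is that constant. Choosing an OD pair also determines the route. Dropping the provider, route, and scenario indices gives the following form of models (1) and (2) of Sun et al. (2023).

### 2.2 The First-stage Model Formulation

Let $y_i^r=1$ if aircraft $i$ is assigned to pair $r$. FairUAM is

$$\min_{\boldsymbol y}\Big\{\mathcal Q(\boldsymbol y):\ \sum_{r\in\mathcal R}y_i^r\le 1\ \ \forall i\in[n],\quad y_i^r\in\{0,1\}\ \ \forall i\in[n],\,r\in\mathcal R\Big\},\tag{1}$$

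where $\mathcal Q(\boldsymbol y)$ is the optimal value of the second stage, or $+\infty$ if that stage is infeasible.

### 2.3 The Second-stage Model Formulation

Let $\mathcal K$ be the set of bottleneck points and $\mathcal T$ the time horizon. Aircraft $i$ has $m_i$ seats, pair $r$ has demand $D^r$, and point $k$ has capacity $C_t^k$ at time $t$. Without delay, aircraft $i$ on pair $r$ reaches $k$ at time $\tau_{ik}^r$. We write $k'\preceq_r k$ if the route of $r$ visits $k'$ no later than $k$. The limits on total and airborne delay are $\bar L$ and $\bar R$, and we take $\bar R$ to be the same for all aircraft and routes. The cost coefficients are $\boldsymbol p,\boldsymbol q,\boldsymbol c,\boldsymbol\alpha,\boldsymbol\beta$.

The variables are the unserved demands $s^r$, ground delays $g_i^r$, airborne delays $a_{ik}^r$, and arrival indicators $B_{it}^k$. The second stage is

$$
\begin{aligned}
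\mathcal Q(\boldsymbol y)=\min\quad&\phi/n,&&&&\text{(2a)}\\
\text{s.t.}\quad&\phi=\sum_{r}\Big[p^rs^r+\sum_i\Big((q_i^r+c_i^r)y_i^r+\alpha_i^rg_i^r+\beta_i^r\sum_ka_{ik}^r\Big)\Big],&&&&\text{(2b)}\\
&s^r+\sum_im_iy_i^r\ge D^r,&&\forall r,&&\text{(2c)}\\
&g_i^r+\sum_ka_{ik}^r\le\bar L\,y_i^r,&&\forall i,r,&&\text{(2d)}\\
&\sum_ka_{ik}^r\le\bar R\,y_i^r,&&\forall i,r,&&\text{(2e)}\\
&\sum_tB_{it}^k\le1,&&\forall i,k,&&\text{(2f)}\\
&\sum_tt\,B_{it}^k=\sum_r\Big(\tau_{ik}^ry_i^r+g_i^r+\sum_{k'\preceq_rk}a_{ik'}^r\Big),&&\forall i,k,&&\text{(2g)}\\
&\sum_iB_{it}^k\le C_t^k,&&\forall k,\ t\ne0,&&\text{(2h)}\\
&B_{it}^k\in\{0,1\},\quad g_i^r,\,a_{ik}^r,\,s^r\in\mathbb Z_+.&&&&\text{(2i)}
\end{aligned}
$$

By (2d), an aircraft can be delayed only on its assigned pair. Constraints (2f) and (2g) then say that an assigned aircraft reaches $k$ at its undelayed time plus its accumulated delay, and that $\boldsymbol B$ records this time. An unassigned aircraft uses no capacity.

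## 3 Model Properties

### 3.1 Computational Complexity of FairUAM (1)

Fix any $\lambda\in[0,1]$ and $\varepsilon\in(0,1]$, any number $|\mathcal R|\ge1$ of OD pairs, and any integers $\bar L,\bar R\ge0$.

**PROPOSITION 1.** *FairUAM (1) is strongly NP-hard, even with one provider, one route per OD pair, and one scenario.*

**PROPOSITION 2.** *If $\bar L\ge1$, then the second-stage problem (2) with a given first-stage decision is strongly NP-hard, even with one provider, one route per OD pair, and one scenario.*

Taking $\lambda=1$ and $|\mathcal R|=2$ recovers both statements of Sun et al. (2023). Taking also $\bar L=0$ in Proposition 1 gives hardness when there is no delay decision at all.

*Proof of Propositions 1 and 2.* Deciding whether a graph has a vertex cover of at most a given size is NP-complete (Karp 1972). Let $G$ have vertex set $[n]$ and edges $e_1,\dots,e_\kappa$, with $\kappa\ge1$.

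**Construction.** The aircraft are the vertices of $G$. Every route visits the bottleneck points $1,\dots,\kappa$ in this order. Let $\mathcal T=\{0,\dots,2\kappa+1\}$ and

$$
\tau_{ik}^r=\begin{cases}2k-1,&i\in e_k,\\ 2k,&\text{otherwise},\end{cases}
\qquad\qquad
C_t^k=\begin{cases}1,&t=2k-1,\\ n,&\text{otherwise}.\end{cases}
$$

Every aircraft has one seat. Pair 1 has demand $n$, and any other pair has demand 0. Set $\boldsymbol p=\boldsymbol\alpha=\boldsymbol\beta=\mathbf 1$ and $\boldsymbol q=\boldsymbol c=\mathbf 0$, so that $\phi$ is the unserved demand plus the total delay.

**Every feasible solution has $\phi\ge\mathrm{vc}(G)$.** Let $S$ be the set of aircraft that do not fly on pair 1 without delay. Each member of $S$ accounts for an unserved passenger of pair 1 or for at least one unit of delay, so $\phi\ge|S|$. If both ends of an edge $e_k$ were outside $S$, both would reach point $k$ at time $2k-1$, when its capacity is 1. Hence $S$ is a vertex cover.

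**The bound is attained.** Let $S$ be a minimum vertex cover. Fly the aircraft outside $S$ on pair 1 without delay, and do one of the following:

- (a) leave the aircraft in $S$ unassigned, so that $s^1=|S|$; or
- (b) if $\bar L\ge1$, fly them on pair 1 with one unit of ground delay each.

All other delays and unserved demands are zero, so $\phi=|S|$, and all arrival times lie in $\mathcal T$. The aircraft reaching point $k$ at time $2k-1$ are those in $e_k\setminus S$, and there is at most one of them. All other capacities equal the fleet size. Both plans are therefore feasible.

By (a), the optimal value of (1) is $\mathrm{vc}(G)/n$. By (b), if $\bar L\ge1$, so is the optimal value of (2) for the decision that assigns every aircraft to pair 1. The instance is built in polynomial time and its numbers are $O(n+\kappa)$, so both problems are strongly NP-hard. □

### 3.2 Consequences and Comparison

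The proof also turns any feasible solution into a vertex cover of size at most $\phi$. Dinur and Safra (2005) proved that approximating minimum vertex cover within any fixed factor smaller than $10\sqrt5-21\approx1.3607$ is NP-hard.

**COROLLARY 1.** *Under the assumptions of Propositions 1 and 2, respectively, it is NP-hard to approximate problems (1) and (2) within a factor of $1.36$.*

*Proof.* On the instance above, a feasible solution within a factor $\gamma$ of optimal yields a vertex cover of size at most $\phi\le\gamma\,\mathrm{vc}(G)$. □

A recent preprint (OpenAI 2026) reports that vertex cover is NP-hard to approximate within every fixed factor below 2. That bound would transfer in the same way, but we do not rely on it.

Our instance uses aircraft-dependent travel times, as the model permits. For Proposition 2, identical aircraft suffice if the number of OD pairs may grow. Assign aircraft $i$ to its own pair $i$, with demand 1, and attach the travel times of vertex $i$ to that pair. The second-stage problem is unchanged up to relabeling.

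The partition argument of Sun et al. (2023) shows something that ours does not: allocation is weakly NP-hard even when no capacity binds. This is not part of their stated proposition.

Finally, their job-shop argument cannot be completed on the special case that they use, which is formulation (21) in their Appendix A.2. There, each of the $n$ aircraft passes every bottleneck point, and all capacities equal 1. Each arrival time is 1 plus the accumulated delay, and the objective is the average total delay.

**PROPOSITION 3.** *If there is at least one bottleneck point and $[n]\subseteq\mathcal T$, this special case has optimal value $(n-1)/2$, whatever the visiting orders.*

*Proof.* See Appendix A.1. □

That special case lets an aircraft pass several points in one time unit, whereas a job cannot occupy several machines at once. This observation affects only their argument. Their statement is true by Proposition 2.

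## 4 Conclusion

With one provider, one scenario, and one route per OD pair, FairUAM is strongly NP-hard. So is its delay assignment stage, as soon as one unit of ground delay is allowed. Both facts follow from the same instance. Each edge of a graph becomes one scarce arrival slot, and the aircraft that give way, by cancellation or by delay, form a vertex cover.

## Appendix A. Proofs

### A.1 Proof of Proposition 3

*Proof.* Fix a bottleneck point. Its capacity is 1, so the $n$ aircraft reach it at distinct times. Their accumulated delays at this point are thus distinct nonnegative integers, and the total delay is at least $0+1+\dots+(n-1)=n(n-1)/2$.

Conversely, give aircraft $i$ a ground delay of $i-1$ and no airborne delay. It then passes every point at time $i$, so all capacities are respected and the bound is attained. Dividing by $n$ gives the claim. □
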